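# May's bound beyond equilibrium: long-time dynamics of the noisy generalized Lotka–Volterra model with non-reciprocal interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

May's bound limits the diversity of a stable equilibrium of a large random ecosystem. We prove that it also limits the diversity of states far from equilibrium. We consider the generalized Lotka–Volterra equations with Gaussian interactions of reciprocity $\gamma\in[0,1]$, without immigration and with arbitrarily weak environmental noise. We assume that the time-averaged mean square abundance is bounded, which is automatic at strong mean competition. For a typical large interaction matrix, and from every initial condition, the fraction of abundant species obeys May's bound, up to a small error, at all but a small fraction of times. Suitable local time averages of the trajectory are approximate equilibria that obey the same bound. The sum of the positive Lyapunov exponents of the log-abundances is subextensive. Time is sent to infinity before the number of species, so the results apply to stationary states. Wherever the annealed complexity certifies that the system is fragile, these approximate equilibria are macroscopically invadable and species turnover never stops. We show that this happens in an explicit region, which borders the Unique Fixed Point phase for every $\gamma<1$.

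## 1 Introduction

May's argument [1] shows that a community with random interactions cannot have a stable equilibrium if it is too diverse. It does not say that such a community cannot exist. Species might coexist on a cycle or on a chaotic attractor, where linearization at a fixed point gives no information. In spatially extended models, fluctuations do sustain far more species than equilibria [5, 6]. Whether they can do so in a well-mixed community is part of a wider question: how much do equilibria tell us about non-conservative dynamics [2, 12, 13]?

For the random generalized Lotka–Volterra (rGLV) model, Louis-Sarrola and Ros [2] counted equilibria at all degrees of reciprocity, extending [3]. They found a *fragile* phase, in which every equilibrium below May's bound can be invaded, and a *robust* phase, in which some cannot. They conjectured that, throughout the fragile phase, the dynamics moves between internally stable but invadable equilibria.

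This picture originates with Arnoulx de Pirey and Bunin [4], whose work is the closest to ours. They derived it from dynamical mean-field theory, mainly for uncorrelated interactions and weak migration. Related physical analyses of noisy communities appear in [7, 8]. Rigorous work has concentrated on equilibria and on weak interactions [9].

Mean-field theory lets the number of species diverge first, with an initial condition independent of the interactions. It therefore cannot see the exponentially rare subcommunities that a finite system may eventually reach. These matter, because the robust phase is defined by the existence of such subcommunities. One of them could in principle carry a fluctuating state of much higher diversity.

Here we take the opposite order of limits and obtain estimates that are uniform over all initial conditions, hence over all subcommunities. With weak noise and bounded abundances, we prove May's bound for the dynamics itself, in both phases. We also prove an approximate, time-averaged form of the conjecture of [2] in the region where a first-moment computation certifies fragility.

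## 2 The noisy dynamics and its equilibria

**The model.** Let $a$ be a centered Gaussian $S\times S$ matrix with $\mathbb E\,a_{ij}a_{kl}=\delta_{ik}\delta_{jl}+\gamma\,\delta_{il}\delta_{jk}$. Set
$$G=\frac{\sigma}{\sqrt S}\,a,\qquad \alpha=G+\frac{\mu}{S}\mathbf 1\mathbf 1^T,\qquad M=\mathrm{Id}+\alpha,\qquad F(N)=\mathbf 1-MN .$$
The parameters $\sigma>0$, $\gamma\in[0,1]$, $\mu\in\mathbb R$ and $\varepsilon>0$ are fixed. The abundances obey
$$d\log N_i=F_i(N)\,dt+\varepsilon\,dB_i ,\tag{1}$$
where the $B_i$ are independent Brownian motions. Species that are initially absent remain absent. Some noise is necessary for our results, since without it an unstable equilibrium is a stationary state.

For vectors we write $\langle u,v\rangle=S^{-1}\sum_iu_iv_i$ and $\|v\|^2=\langle v,v\rangle$. For matrices, $\langle X,Y\rangle=S^{-1}\operatorname{tr}XY^T$ and $\|X\|_2^2=\langle X,X\rangle$. The projection on a set of species $J$ is $P_J$. "With high probability" (w.h.p.) refers to $\alpha$, as $S\to\infty$. Unless stated otherwise, constants $C,c>0$ depend only on $\sigma,\gamma,\mu$.

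For a time window $I$, we write $N^I$ for the average of $N(t)$ over $I$. We put
$$\bar q=\limsup_{T\to\infty}\frac1T\int_0^T\|N(t)\|^2dt ,$$
with $\bar q=\infty$ if the solution explodes.

**Diversity and approximate equilibria.** Let
$$\phi_\delta(N)=\frac1S\,\#\{i:N_i\ge\delta\},\qquad \phi_{\rm May}=\frac1{\sigma^2(1+\gamma)^2}.$$
For $0<\delta<1$, we call $N\ge0$ a *$\delta$-equilibrium below May's bound* if
$$\frac1S\sum_iN_i\,|F_i(N)|\le\delta\qquad\text{and}\qquad\phi_\delta(N)\le\phi_{\rm May}+\delta .$$
Its *residents* are $J=\{i:N_i\ge\delta,\ N_i>|F_i(N)|\}$. They satisfy
$$\|P_{J^c}N\|^2\le2\delta,\qquad\|P_JF(N)\|^2\le\delta .\tag{2}$$
Thus $P_JN$ is an exact equilibrium once the carrying capacities are changed by $O(\sqrt\delta)$ in norm. Up to $\delta$, its diversity meets the criterion for internal stability used in [2]. That criterion concerns the bulk of the spectrum and ignores isolated eigenvalues.

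**The fragile region.** Let $\Phi$ be the standard normal distribution function and $H$ the binary entropy. For $\gamma<1$, let $V(z)$ be the mean of $\log|z+w|$ for $w$ uniform in the ellipse with real semi-axis $1+\gamma$ and imaginary semi-axis $1-\gamma$. With $z=1/(\sigma\sqrt\phi)$, define
$$\Sigma(\phi,x,m)=H(\phi)+(1-\phi)\log\Phi(x)+\phi\left[h(m)+V(z)-\frac{x^2(1-m^2)}2-\frac{(xm+z)^2}{2(1+\gamma)}\right],$$
$$h(m)=\inf_{r>0,\ y\in\mathbb R}\left[\log\big(r\,\Phi(-y)\big)+\frac1{2r^2}+\frac{ym}r+\frac{y^2}2\right].\tag{3}$$
This is the first-moment (annealed) exponent for uninvadable equilibria of diversity $\phi$. The variable $m$ is the residents' mean abundance divided by their root mean square abundance, and $x$ is a rescaled invasion threshold.

Let $\mathcal F$ be the set of $(\sigma,\gamma)$ with $\gamma<1$ and $\phi_{\rm May}<1$ for which
$$\Sigma(\phi,x,m)<0\qquad\text{for all }0<\phi\le\phi_{\rm May},\ x\in\mathbb R,\ m\in[0,1].$$
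The fragile phase of [2] is also located by the sign of the annealed complexity. We do not use the numerical boundary given there.

## 3 The response computation

**Outline of the computation.** For a path $N:[0,T]\to\mathbb R_+^S$, define its *mass* as $\int_0^T\langle\mathbf 1,N\rangle\,dt$. Define its *response* $R[N]=R(T)$ by
$$\dot R=\operatorname{diag}(N(t))\,(\mathrm{Id}-MR),\qquad R(0)=0 .\tag{4}$$
Along a solution of (1), $R$ is the derivative of $\int_0^TN\,dt$ with respect to the initial log-abundances. The matrix $U=\mathrm{Id}-MR$ is the linearized flow of the log-abundances.

The argument has three steps.

1. We expand $R[N]$ over sequences of species. For $\gamma\ge0$, every term of the Gaussian average of $\langle R[N],R[N']\rangle$ is nonnegative. Concentration makes the resulting bounds valid for all paths at once, including paths that depend on $\alpha$. If more than $\phi_{\rm May}S$ species stay active, the overlap grows exponentially.
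2. Integration by parts in the noise bounds the mean response by the size of the responding quantity, as in fluctuation–response inequalities [15]. That quantity grows only linearly in time. An excess of diversity therefore cannot persist.
3. The energy-increment argument familiar from regularity lemmas supplies a time scale on which local averages barely move. On that scale, any excess of diversity would be a persistent one.

The first two steps are the following propositions. In them, $o(1)$ is an error that tends to zero in probability, uniformly over all the objects quantified.

**Proposition 1 (response).** *For $\eta\in(0,1)$ there are an integer $\ell\ge2$ and $b>0$ with the following property. Fix $\theta\ge1$ and an integer $g\ge1$. W.h.p., statement (i) holds for all paths, and (ii)–(iv) hold for all paths $N,N'$ of mass at most $\theta$ and all diagonal matrices $0\le D\le\mathrm{Id}$.*

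*(i) $\|R[N]\|_{\rm op}\le\exp\big(C(1+\mathrm{mass}(N))\big)$.*

*(ii) $\langle DR[N],R[N']\rangle\ge-o(1)$.*

*(iii) Take $g\ell$ disjoint time windows, divided in chronological order into $g$ groups of $\ell$. Let $K_1,\dots,K_g$ be sets of at least $(\phi_{\rm May}+\eta)S$ species. Suppose that $\int_IN_i\ge b$ and $\int_IN_i'\ge b$ whenever $i\in K_k$ and $I$ belongs to group $k$. If $D_{ii}\ge d$ on $K_g$, then*
$$\langle DR[N],R[N']\rangle\ge d\,\sigma^{-2}\,2^g-o(1).$$

*(iv) If $S^{-1}\sum_i\min(1,\int N_i)\le\phi_{\rm May}+\eta$, then $\|R[N]\|_2^2\le C\theta^2e^{C\eta\theta}$.*

**Proposition 2 (no persistent excess).** *For $\eta\in(0,1)$ there are $b,\beta>0$ with the following property. Fix $\theta\ge1$ and an integer $n\ge1/\beta$. W.h.p., for every initial state, every set $J$ with $|J|\ge(\phi_{\rm May}+\eta)S$, every $T$, and all disjoint windows $I_1,\dots,I_n\subset[1,T]$, the event*
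$$\mathcal E=\Big\{\text{the mass on }[0,T]\text{ is at most }\theta,\ \text{and }\int_{I_l}N_i\ge b\text{ for all but }\beta nS\text{ pairs }(i,l)\in J\times[n]\Big\}$$
*has probability at most $\theta(\beta\varepsilon)^{-1}e^{-\beta n}$ under (1).*

*The same holds for the noiseless equation started from $(N_i^0e^{\varepsilon\xi_i})_i$, where $N^0$ is arbitrary and $\xi$ is a standard Gaussian vector.*

## 4 Results

**May's bound for the dynamics.** In the following theorems, the good event for $\alpha$ does not depend on the initial condition. The initial condition may therefore be chosen with full knowledge of the interactions.

**Theorem 1.** *Fix $\sigma>0$, $\gamma\in[0,1]$, $\mu\in\mathbb R$, $\varepsilon>0$, $\delta\in(0,1)$ and an integer $\tau\ge1$. There are multiples $L_1,\dots,L_Q$ of $\tau$, each dividing the next and independent of $S$, such that the following holds w.h.p. For every initial condition, almost surely on $\{\bar q<\infty\}$, all times $t$ outside a set of upper density at most $\delta(1+\bar q)$ satisfy:*

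*(a) $t$ lies in a window $I=[kL_j,(k+1)L_j)$, with $k\in\mathbb N$, whose average $N^I$ is a $\delta$-equilibrium below May's bound;*

*(b) $\phi_\delta(N(t))\le\phi_{\rm May}+\delta$.*

The statement is informative when $\bar q$ is bounded independently of $S$. Lemma C.1 shows that if $\mu\ge\mu_0(\sigma)$, then w.h.p. $\bar q\le(2+\varepsilon^2)^2$ almost surely, from every initial condition.

**Corollary.** *Keep the parameters of Theorem 1.*

*(a) W.h.p., every stationary law $\pi$ of (1), on any subcommunity, satisfies*
$$\pi\big(\phi_\delta>\phi_{\rm May}+\delta\big)\le\delta\Big(1+\int\|N\|^2d\pi\Big).$$

*(b) Fix $\eta,\nu\in(0,1)$ and $q>0$. There are $C',c'>0$ such that, for each sufficiently large $T$, the following holds w.h.p. Take any state $N^0$ and any set $J$ with $|J|\ge(\phi_{\rm May}+\eta)S$. Start the noiseless equation from $(N_i^0e^{\varepsilon\xi_i})_i$. The probability that $\|N\|^2\le q$ and $\min_{i\in J}N_i\ge\nu$ throughout $[0,T]$ is at most $C'Te^{-c'T}$.*

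Part (a) follows from Theorem 1(b) and Birkhoff's theorem. Part (b) is Proposition 2 with windows of length $b/\nu$. It says that a deterministic cycle or chaotic state above May's bound does not survive a single small random kick.

**Absence of extensive chaos.** Let $s_j$ denote singular values, and put
$$\Lambda^+=\limsup_{T\to\infty}\frac1T\sum_j\log^+s_j(U(T)).$$
When the Lyapunov exponents of the log-abundances exist, $\Lambda^+$ is the sum of the positive ones.

**Theorem 2.** *Fix $\sigma,\gamma,\mu,\varepsilon,\delta$ as in Theorem 1. W.h.p., for every initial condition, almost surely on $\{\bar q<\infty\}$,*
$$\Lambda^+\le\delta\,(1+\bar q)\,S .$$

**The fragile phase.** In $\mathcal F$, the approximate equilibria of Theorem 1 are always open to invasion.

**Theorem 3.** *Let $(\sigma,\gamma)\in\mathcal F$ and $\mu\in\mathbb R$. There is $c>0$ such that, for every $\varepsilon>0$ and every sufficiently small $\delta>0$, the following hold w.h.p.*

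*(a) Every $\delta$-equilibrium $N$ below May's bound, with residents $J$, satisfies $\|P_{J^c}F(N)_+\|\ge c$.*

*(b) For every initial condition with all species present, almost surely on $\{\bar q<\infty\}$, all times $t$ outside a set of upper density at most $\delta(1+\bar q)$ satisfy*
$$\frac1S\sum_{i:\ N_i(t)<\delta}\Big(\frac1t\int_0^tN_i\Big)^2\ge c^2 .$$

*Moreover, $\mathcal F$ contains every $(\sigma,\gamma)$ with $0\le\gamma<1$ and*
$$\frac{\sqrt2}{1+\gamma}<\sigma<\frac1{(1+\gamma)\sqrt{\Phi(\gamma-1/\gamma)}},\tag{5}$$
*where the upper bound is $+\infty$ for $\gamma=0$.*

The constant $c$ does not depend on $\delta$. However low the threshold of rarity is set, the species that are rare at a typical late time account for a fixed part of the community's history. The lower bound in (5) is the predicted boundary $\sigma_c(\gamma)$ of the Unique Fixed Point phase, and the interval is nonempty for every $\gamma<1$.

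## 5 Discussion

The uninvadable equilibria above $\phi_{\rm May}$ are predicted to be exponentially numerous [2, 3]. In Lotka–Volterra systems, the time average of a persistent state is an equilibrium [10], so any of them could have been the center of a fluctuating community. Under weak noise and with bounded abundances, Theorem 1 shows that none of them carries a state whose abundant species exceed the bound by a fixed margin.

Theorem 2 separates the topological complexity from its dynamical counterpart [13]. The first is predicted to be of order $S$, whereas the total rate of expansion is $o(S)$.

Several questions remain open.

- We do not show that trajectories in the robust phase reach an uninvadable equilibrium.
- We do not decide when the bound is attained. It is predicted to be attained for $\gamma=1$ [11] and to be strict for $\gamma=0$, $\sigma>\sigma_c$ [4].
- Thresholds are fixed before $S\to\infty$, so species whose abundance vanishes with $S$ are not counted.
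- Low-dimensional oscillations and chaos remain possible. This is why Theorem 1(a) uses time averages.
- Continuous immigration and negative reciprocity are not covered.

# Appendix

Appendix A proves Proposition 1, and Appendix B proves Proposition 2. Theorems 1 and 2 are proved in Appendix C, and Theorem 3 in Appendix D.

## A The response, uniformly over all paths

We work on the event
$$\|P_J\alpha P_J\|_{\rm op}\le C_0\,(|J|/S)^{1/3}\qquad\text{for all }J,\tag{6}$$
together with the analogous bound for $G$, whose constant depends only on $\sigma$. This event holds w.h.p. Indeed, a $k\times k$ principal block of $a$ has norm above $C\sqrt k+u$ with probability at most $e^{-u^2/4}$. Take $u=C\sqrt{k\log(eS/k)}$ and sum over blocks.

### A.1 Schedules

A *schedule* is a finite sequence $s=(J_1,\dots,J_p)$ of sets of species. Define
$$R_\emptyset=0,\qquad R_{(s,J)}=R_s+P_J(\mathrm{Id}-MR_s).$$
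This is an asynchronous relaxation scheme for inverting $M$, in the spirit of [14]. By induction, concatenated schedules satisfy
$$R_{ss'}=R_s+R_{s'}(\mathrm{Id}-MR_s).\tag{7}$$

Give species $i$ an independent Poisson clock of intensity $N_i(t)$. Let $s$ list the rings in chronological order, as singletons. Future rings are independent of past ones, so the clock average of $R_s$ solves (4). Hence
$$R[N]=\mathbb E_{\rm clocks}\,R_s .\tag{8}$$

**Lemma A.1.** *There is $\kappa>0$ such that the following holds on the event (6). Let $s$ consist of $p$ sets of size at most $k$, with union $J$. If $pk\le\kappa S$, then*
$$R_s=P_J+E,\qquad E=P_JEP_J,\qquad\|E\|_{\rm op}\le C(pk/S)^{1/3}\le1 .$$
*If only $k\le\kappa S$, then $\|R_s\|_{\rm op}\le\exp\big(C(1+pk/S)\big)$.*

*Proof.* Pad $s$ with empty sets so that $p$ is a power of two. Write $R_1=P_1+E_1$ and $R_2=P_2+E_2$ for its two halves. By (7),
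$$E=(\mathrm{Id}-P_2)E_1+E_2(\mathrm{Id}-P_1)-E_2E_1-R_2\alpha R_1 .$$
The first two terms occupy disjoint rows and disjoint columns. The norm of their sum is therefore the larger of their norms. The largest possible error $e_p$ thus satisfies $e_1=0$ and
$$e_{2p}\le e_p+e_p^2+(1+e_p)^2\,C_0\,(2pk/S)^{1/3}.$$
Since $11\cdot2^{-1/3}+1.21<10$, induction gives $e_p\le10C_0(pk/S)^{1/3}$ for as long as this bound is at most $1/10$. This proves the first claim.

For the second, cut $s$ into at most $1+2pk/(\kappa S)$ pieces covered by the first claim, and apply (7). ∎

The number of rings is Poisson with mean $S\cdot\mathrm{mass}(N)$. Lemma A.1 and (8) therefore give Proposition 1(i). They also give $\mathbb E_{\rm clocks}\|R_s\|_{\rm op}^4\le e^{C\theta}$ for paths of mass at most $\theta$. We may consequently discard clock events of probability $o(1)$. In particular, we assume from now on that there are at most $2\theta S$ rings.

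### A.2 Coarse-graining and positivity

Fix a small $\lambda>0$. Cut the list of rings into $p\le C\theta/\lambda$ consecutive blocks of at most $\lambda S$ rings each. For part (iii), also cut at the endpoints of the $g\ell$ windows; the bound on $p$ survives when $\lambda$ is small. Replace each block $v$ by the single set $\tilde v$ of its species, and call the resulting schedule $\tilde s$.

Replace the blocks one at a time, from left to right. By (7),
$$R_{uvw}-R_{u\tilde vw}=(\mathrm{Id}-R_wM)(R_v-R_{\tilde v})(\mathrm{Id}-MR_u).$$
By Lemma A.1, the outer factors have norm at most $e^{C\theta}$. The middle factor has rank at most $\lambda S$ and norm at most $C\lambda^{1/3}$. Summing over the blocks, the nuclear norm satisfies
$$\|R_s-R_{\tilde s}\|_{\rm nuc}\le e^{C\theta}\lambda^{1/3}S .\tag{9}$$

Let $R^G_{\tilde s}$ be defined with $G$ in place of $\alpha$, and set
$$\Gamma_D(\tilde s,\tilde s')=\mathbb E_G\,\langle DR^G_{\tilde s},R^G_{\tilde s'}\rangle .$$
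For fixed $p$, the difference $R_{\tilde s}-R^G_{\tilde s}$ has rank at most $p$ and bounded norm.

On the convex set $\{\|G\|_{\rm op}\le C\}$, the function $\langle DR^G_{\tilde s},R^G_{\tilde s'}\rangle$ is $O_p(1/S)$-Lipschitz in the Frobenius norm of $a$. Extend it to a bounded Lipschitz function of $a$; this changes its mean by $o(1)$. Gaussian concentration, used as in [16], bounds the probability of a deviation $u$ by $2e^{-c_pu^2S^2}$.

The function is linear in $D$, so it suffices to consider $D$ with entries in $\{0,1\}$. There are then at most $2^{(2p+1)S}$ choices of $(D,\tilde s,\tilde s')$. A union bound and (9) give, simultaneously for all lists of rings,
$$\langle DR_s,R_{s'}\rangle=\Gamma_D(\tilde s,\tilde s')+O(e^{C\theta}\lambda^{1/3})+o(1).\tag{10}$$
We let $\lambda\to0$ after $S\to\infty$.

A word $w=(w_0,\dots,w_j)$ *fits* the schedule $(J_1,\dots,J_p)$ if there are $r_0<\dots<r_j$ with $w_i\in J_{r_i}$ for all $i$. Put $G_w=G_{w_jw_{j-1}}\cdots G_{w_1w_0}$. The recursion reads
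$$R^G_{(s,J)}=(\mathrm{Id}-P_J)R^G_s+P_J(\mathrm{Id}-GR^G_s).$$
By induction, $(R^G_{\tilde s})_{ik}$ is the sum of $(-1)^jG_w$ over the fitting words from $k$ to $i$, each counted once. Hence
$$\Gamma_D(\tilde s,\tilde s')=\frac1S\sum_{w,w'}D_{w_jw_j}\,(-1)^{j+j'}\,\mathbb E[G_wG_{w'}],\tag{11}$$
where $w$ fits $\tilde s$, $w'$ fits $\tilde s'$, and the two words have the same endpoints.

Terms with $j+j'$ odd vanish. All covariances of $G$ are nonnegative because $\gamma\ge0$. **Every term of the Wick expansion of (11) is therefore nonnegative.** Together with (8) and (10), this proves (ii).

### A.3 Growth above May's bound

Let $|K|\ge(\phi_{\rm May}+\eta/2)S$ and $X_K=(P_KGP_K)^{\ell-1}$. By positivity, $\mathbb E\|X_K\|_2^2$ increases with $K$, so we may take $|K|/S\to\phi=\phi_{\rm May}+\eta/2$.

By the elliptic law [17], the empirical spectral distribution of the block $G_{KK}$ converges to the uniform law on the ellipse with semi-axes $\sigma\sqrt\phi\,(1\pm\gamma)$. For $\gamma=1$ we use Wigner's law instead. The major semi-axis exceeds one, so a positive fraction of the eigenvalues have modulus above a constant larger than one. The squared Frobenius norm of a matrix dominates the sum of the squared moduli of its eigenvalues. We can therefore fix $\ell$ so that
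$$\sigma^2\,\mathbb E\|X_K\|_2^2\ge2\qquad\text{for all large }S.$$

Choose $b$ with $2\ell e^{-b}\le\eta/4$. Remove from $K_k$ each species whose clock, for $N$ or for $N'$, is silent in some window of group $k$. By Chebyshev's inequality, with clock probability $1-o(1)$ each set keeps at least $(\phi_{\rm May}+\eta/2)S$ species.

Now every word made of $\ell$ letters of $K_1$, then $\ell$ letters of $K_2$, and so on, fits both $\tilde s$ and $\tilde s'$. Keeping only these words in (11),
$$\Gamma_D\ge d\;\mathbb E\|X_{K_g}GX_{K_{g-1}}G\cdots GX_{K_1}\|_2^2 .$$
Next keep only the Wick terms with the following two properties.

- Each connecting factor $G$ is paired with its own copy in the second word, through the covariance $\delta_{ik}\delta_{jl}$.
- The factors in the two copies of each $X_{K_k}$ are paired among themselves.

These terms compute the same expectation with independent matrices in the different factors, and with independent entries in the connecting ones. For a connecting matrix of this kind, $\mathbb E\|AGB\|_2^2=\sigma^2\|A\|_2^2\|B\|_2^2$. Thus
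$$\Gamma_D\ge d\,\sigma^{2(g-1)}\prod_{k=1}^g\mathbb E\|X_{K_k}\|_2^2\ge d\,\sigma^{-2}2^g .$$
With (8) and (10), this proves (iii).

### A.4 Slow growth up to May's bound

Under the hypothesis of (iv), with clock probability $1-o(1)$ at most $\phi S$ distinct species ring, where $\phi=\phi_{\rm May}+2\eta$. By (8), (10) and Jensen's inequality, it suffices to bound $\Gamma_{\rm Id}(\tilde s,\tilde s)$.

As in Wigner's moment computation, only noncrossing pairings contribute to (11), up to $O_p(1/S)$. For such a pairing, $w$ followed by the reverse of $w'$ goes once around a tree with $v=(j+j')/2+1$ vertices. A pair of steps within one word has weight $\gamma$, and a pair across the two words has weight one.

The pairing is determined by marking the steps that close a pair within one word. The total weight of all noncrossing pairings is therefore at most $(1+\gamma)^{j+j'}$.

Each edge of the tree is traversed twice, so the longer word visits at least $k=\lceil\max(j,j')/2\rceil$ vertices. The labels of the first $k$ of these, in order of first visit, form a fitting word. The number of fitting words with $k$ letters is at most
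$$\sum_{r_1<\dots<r_k}|J_{r_1}|\cdots|J_{r_k}|\le\frac{(2\theta S)^k}{k!}.$$
The tree consequently has at most $(\phi S)^v\min\{1,(2\theta/\phi)^k/k!\}$ admissible labelings.

Put $\rho=\sigma(1+\gamma)\sqrt\phi$, so that $1\le\rho\le e^{C\eta}$. Then
$$\Gamma_{\rm Id}(\tilde s,\tilde s)\le C\sum_{k\ge0}(k+1)\,\rho^{4k}\min\Big\{1,\frac{(2\theta/\phi)^k}{k!}\Big\}+o(1).$$
The terms with $k>C\theta$ are at most $(k+1)2^{-k}$. The others sum to at most $C\theta^2e^{C\eta\theta}$. This proves (iv) and completes the proof of Proposition 1. ∎

## B The noise limits the mean response

We prove Proposition 2. Take $\ell$ and $b$ from Proposition 1, applied with $\eta/2$.

**The upper bound.** Write $B(t)=\min(t,1)\,\xi+B^0(t)$, where $\xi=B(1)$ is independent of $B^0$. The integrated abundances $Y(t)=\int_0^tN$ solve
$$\dot Y_i=N_i(0)\exp\big(t+\varepsilon B_i(t)-(MY)_i\big).$$
Differentiating in $\xi$ gives
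$$\frac{\partial Y(T)}{\partial\xi}=\varepsilon\hat R,\qquad\hat R=\int_0^1R[N\mathbf 1_{[u,T]}]\,du .$$
For the noiseless equation with an initial kick, the same formula holds with $\hat R=R[N]$. The rest of the proof covers both cases.

Let $\Theta=8\theta/\eta$. Let $\chi:\mathbb R_+\to[0,1]$ be smooth, equal to one on $[0,\theta]$ and zero beyond $2\theta$, with $|\chi'|\le2$. Define
$$Z_i=\chi\big(\langle\mathbf 1,Y(T)\rangle\big)\,\big(1-e^{-Y_i(T)/\Theta}\big),$$
and set $Z=0$ if the solution explodes by time $T$. Before an explosion the mass must exceed $2\theta$, so $Z$ is continuously differentiable in $\xi$. Its derivative is bounded, by Proposition 1(i).

With $D=\operatorname{diag}(e^{-Y_i(T)/\Theta})$, this derivative equals $(\varepsilon/\Theta)\,\chi D\hat R$ plus a rank-one matrix of bounded operator norm. The rank-one term has $\|\cdot\|_2$-norm $O(S^{-1/2})$.

Gaussian integration by parts and Bessel's inequality give
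$$\sum_j\Big(\mathbb E\frac{\partial Z_i}{\partial\xi_j}\Big)^2=\sum_j(\mathbb E\,Z_i\xi_j)^2\le\mathbb EZ_i^2\le1 .$$
Let primes denote an independent copy of the noise. Averaging over $i$, we obtain
$$\mathbb E\big[\chi\chi'\,\langle DD'\hat R,\hat R'\rangle\big]=\|\mathbb E[\chi D\hat R]\|_2^2\le\Theta^2/\varepsilon^2+o(1),\tag{12}$$
where $\chi$ and $\chi'$ now denote the values of the cutoff in the two copies.

**The lower bound.** By Proposition 1(ii), applied with $2\theta$, the integrand in (12) is always at least $-o(1)$.

Suppose that both copies lie in $\mathcal E$, so that both cutoffs equal one. Form $\lfloor n/\ell\rfloor$ groups of $\ell$ consecutive windows. The two copies have at most $2\beta nS$ exceptional pairs $(i,l)$ between them. If $\beta\le\eta/(32\ell)$, at least half of the groups contain at most $\eta S/4$ exceptional pairs each. Keep $g=\lceil\lfloor n/\ell\rfloor/2\rceil\ge n/(4\ell)$ such groups.

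For each of them, form $K_k$ by removing from $J$ the species in its exceptional pairs. Also remove the species with $Y_i(T)+Y_i'(T)>\Theta$, of which there are at most $\eta S/4$. Then $|K_k|\ge(\phi_{\rm May}+\eta/2)S$, and $DD'\ge e^{-1}$ on $K_k$.

All windows lie in $[1,T]$, so Proposition 1(iii) applies to every pair of paths entering $\hat R$ and $\hat R'$. By (12), w.h.p.
$$\mathbb P(\mathcal E)^2\,e^{-1}\sigma^{-2}\,2^g\le2\Theta^2/\varepsilon^2 .$$
Decreasing $\beta$ gives the stated bound. ∎

## C Long times

### C.1 Bounded abundances

**Lemma C.1.** *If $\mu\ge\mu_0(\sigma)$, then w.h.p. every initial condition gives $\bar q\le(2+\varepsilon^2)^2$ almost surely.*

*Proof.* W.h.p. $\|G\|_{\rm op}\le C$, and $\|P_JGP_J\|_{\rm op}\le1/4$ whenever $|J|\le\kappa S$. Here $C$ and $\kappa$ depend only on $\sigma$.

Let $N\ge0$, $\|N\|=1$ and $m=\langle\mathbf 1,N\rangle$. Removing the $\lfloor\kappa S\rfloor$ largest entries leaves a vector of norm at most $m/\sqrt\kappa$. Hence
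$$\langle N,MN\rangle\ge\tfrac34-2Cm/\sqrt\kappa+\mu m^2\ge\tfrac12\qquad\text{if }\mu\ge4C^2/\kappa .$$
Put $A_T=\int_0^T\|N\|^2$. Itô's formula for $\langle\mathbf 1,N(t)\rangle\ge0$ gives
$$A_T/2\le\langle\mathbf 1,N(0)\rangle+(1+\varepsilon^2/2)\sqrt{TA_T}+\mathcal M_T ,$$
where $\mathcal M$ is a local martingale with quadratic variation $\varepsilon^2A_T/S$. Almost surely $\mathcal M_T=o(A_T)+O(1)$. This excludes explosion and gives the bound. ∎

### C.2 Windows on which averages barely move

Divide $I=[0,L)$, with $L=2nL'$, into $2n$ windows $I_l$ of length $L'$. Define
$$e(I)=\frac1L\int_I\|N\|^2,\qquad r(I)=\frac1{2n}\sum_l\|N^{I_l}-N^I\|^2 .$$

**Lemma C.2.** *Given $\delta\in(0,1)$ and $q\ge1$, there are $r_0>0$ and $L_*\ge1$ with the following property. For every $L'\ge L_*$ and every sufficiently large fixed $n$, w.h.p. every initial state satisfies*
$$\mathbb P\big(e(I)\le q,\ r(I)\le r_0,\ N^I\text{ is not a }\delta\text{-equilibrium below May's bound}\big)\le\delta .$$

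It is essential that $r_0$ does not depend on $L'$.

*Proof.* Write $x=N^I$, and assume that $e(I)\le q$ and $r(I)\le r_0$.

*Diversity.* Let $p$ be the average of $N$ over the first half of $I$. Then $\|p-x\|^2\le2r_0$. The mean of $\|N^{I_l}-p\|^2$ over the second half is at most $8r_0$. The set $J=\{i:p_i\ge\delta/2\}$ is known at time $L/2$.

Take $b,\beta$ from Proposition 2 with $\eta=\delta/2$. Choose
$$L_*\ge4b/\delta,\qquad r_0\le\min(\delta^3/16,\ \beta\delta^2/256).$$
If $\phi_\delta(x)>\phi_{\rm May}+\delta$, then $|J|\ge(\phi_{\rm May}+\delta/2)S$.

Among the last $n-1$ windows, at most $128r_0nS/\delta^2\le\beta(n-1)S$ pairs $(i,l)$ with $i\in J$ have $N_i^{I_l}<\delta/4$. All the other pairs have $\int_{I_l}N_i\ge b$. The mass is at most $L\sqrt q$.

By the Markov property at time $L/2$ and Proposition 2, this situation has probability at most
$$2nL'\sqrt q\,(\beta\varepsilon)^{-1}e^{-\beta(n-1)},$$
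which is below $\delta/2$ for large $n$.

*Equilibrium.* This is a quantitative version of the classical time-average identity [10]. Put $\omega=\sqrt{r_0}+\sqrt{q/(2n)}$. Summing over complete subwindows, and using Cauchy–Schwarz on the last one, gives
$$\|Y(t)-tx\|\le L\omega\qquad\text{for }t\in I.$$
By Doob's inequality, $\sup_I\|B\|^2\le2L/\delta$ with probability at least $1-\delta/2$. On that event, $\zeta(t)=\varepsilon B(t)-M(Y(t)-tx)$ satisfies
$$\|\zeta(t)\|\le L\omega',\qquad\omega'=C\omega+\varepsilon\sqrt{2/(\delta L)} .$$
For every species that is present,
$$\log\frac{N_i(s)}{N_i(t)}=(s-t)F_i(x)+\zeta_i(s)-\zeta_i(t).$$
Since $u\log(v/u)\le v$ for $u,v>0$, every species satisfies
$$N_i(t)\,\big((s-t)F_i(x)\big)_+\le N_i(s)+N_i(t)\,|\zeta_i(s)-\zeta_i(t)| .$$
For $t$ in the middle half of $I$, the average of $((s-t)F_i)_+$ over $s\in I$ is at least $L|F_i|/32$. The average of $N(t)$ over the middle half is within $4\omega$ of $x$. Averaging over $s$, $t$ and $i$ therefore gives
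$$\frac1S\sum_ix_i|F_i(x)|\le C\sqrt q\,\big(L^{-1}+\omega'\big).$$
This is at most $\delta$ if $r_0$ is small in terms of $\delta$ and $q$, and $n$ is large. ∎

### C.3 Proof of Theorem 1

Apply Lemma C.2 with $q=1/\delta$, and fix an integer $Q\ge1/(\delta r_0)$. Let $L_0\ge L_*$ be a multiple of $\tau$. For $1\le j\le Q$, set $L_j=2n_jL_{j-1}$, with $n_j$ large enough for the lemma. The windows $[kL_j,(k+1)L_j)$ form *level $j$*.

Let $T$ be a multiple of $L_Q$, and put $q_T=T^{-1}\int_0^T\|N\|^2$. Averaging over nested partitions gives nested orthogonal projections in $L^2([0,T])$. Hence
$$\sum_{j=1}^Q\big(\text{mean of }r(I)\text{ over level }j\big)\le q_T .$$
At some level, which may depend on $T$, the fraction of windows with $r(I)>r_0$ is thus at most $\delta q_T$. At every level, the fraction with $e(I)>q$ is at most $\delta q_T$.

Given the past, each window realizes the exceptional event of Lemma C.2 with probability at most $\delta$. By the strong law for bounded martingale differences, these windows almost surely have upper density at most $\delta$, at each of the $Q$ levels.

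The times at which (a) fails therefore have upper density at most $\delta(1+2\bar q)$. Replacing $\delta$ by $\delta/2$ gives the claimed bound for (a).

To obtain (a) and (b) together, apply this with $\delta_1=\delta^3/4$. The maximal windows whose average is a $\delta_1$-equilibrium below May's bound are disjoint. In such a window, a species with $N_i^I<\delta_1$ is above $\delta$ for at most a fraction $\delta_1/\delta$ of the time. More than $\delta S/2$ such species are simultaneously above $\delta$ for at most a fraction $2\delta_1/\delta^2=\delta/2$ of the time. At all other times in the window, (b) holds. ∎

### C.4 Proof of Theorem 2

The function
$$\Psi(U)=\frac1S\sum_j\log^+s_j(U)=\frac1S\max_k\log\|\wedge^kU\|_{\rm op}$$
is subadditive under products. It is bounded by $\log^+\|U\|_{\rm op}$ and by $\frac12\log(1+\|U\|_2^2)$.

Fix a small $\zeta>0$. Set $\eta=\zeta^2$ and $\theta=\tau/\zeta$, with the integer $\tau$ so large that $(1+\log\theta)/\tau\le\zeta$. Divide time into windows of length $\tau$. Call a window *regular* if its mass is at most $\theta$ and it satisfies the hypothesis of Proposition 1(iv). On a regular window, the propagator $U=\mathrm{Id}-MR$ has
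$$\Psi(U)\le C(1+\log\theta+\eta\theta)\le C\zeta\tau .$$

The windows of mass above $\theta$ have upper density at most $\zeta^2\bar q$. Now apply Theorem 1(a) with this $\tau$ and with $\delta_1=\zeta^2\eta/(2\tau)$. In a window $I$ that it provides, consider the species with $N_i^I<\delta_1$. On average over the subwindows of length $\tau$, they contribute at most $\delta_1\tau$ to $S^{-1}\sum_i\min(1,\int N_i)$. They contribute more than $\eta/2$ on at most a fraction $\zeta^2$ of the subwindows. The other species contribute at most $\phi_{\rm May}+\eta/2$.

The irregular windows thus have upper density at most $3\zeta^2(1+\bar q)$. On each of them $\Psi\le C(1+\mathrm{mass})$, by Proposition 1(i). By Cauchy–Schwarz, they contribute at most $C\zeta(1+\bar q)$ per unit time. A final incomplete window contributes $o(T)$.

Hence $\Lambda^+\le C\zeta(1+\bar q)S$, and we take $\zeta=\delta/C$. ∎

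## D The fragile region

### D.1 No approximate uninvadable equilibria

The absence of exact equilibria would not be enough for the dynamics; see [20] for the same issue in spin glasses. We use a smoothed first moment instead.

**Lemma D.1.** *For $(\sigma,\gamma)\in\mathcal F$ there are $\eta,c>0$ such that, w.h.p., all $N\ge0$ and all $J$ with $|J|\le(\phi_{\rm May}+\eta)S$ satisfy*
$$\|P_{J^c}N\|+\|P_JF(N)\|+\|F(N)_+\|\ge c .\tag{13}$$

*Proof.* The map $F$ is $C$-Lipschitz, and $\|F(N)_+\|\ge1-C\|N\|$. It therefore suffices to exclude, for some small $c_1>0$, a nonzero $N\ge0$ supported in $J$ with
$$\|P_JF(N)\|+\|F(N)_+\|\le c_1\|N\| .\tag{14}$$
Write $F(N)=\lambda\mathbf 1-N-GN$, where $\lambda=1-\mu\langle\mathbf 1,N\rangle$. Put $k=|J|=\phi S$. In this proof, $|v|$ is the unnormalized Euclidean norm.

*Small supports.* If $\phi\le\phi_0$ with $\phi_0$ small, then $\|P_JGP_J\|_{\rm op}\le1/4$. Taking the inner product of $F(N)$ with $N$ shows that $\lambda>0$. So (14) forces $\|P_{J^c}(GN)_-\|\le c_1\|N\|$.

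For fixed $J$ and $N$, Gaussian concentration gives $\|P_{J^c}(GN)_-\|\ge\sigma\|N\|/2$ with probability $1-e^{-cS}$. A union bound over $J$, and over a net of size $C^k$, gives the lower bound $\sigma\|N\|/4$ for all such $J$ and $N$, provided $\phi_0$ is small. This excludes (14).

*Normalization.* Now let $\phi\ge\phi_0$. Put
$$z=\frac1{\sigma\sqrt\phi},\qquad W=\frac a{\sqrt k},\qquad X=z\,\mathrm{Id}+W_{JJ},\qquad n^0=\frac{\sqrt k\,N}{|N|},\qquad x=-\frac{z\lambda\sqrt k}{|N|}.$$
Then (14) gives
$$|Xn^0+x\mathbf 1|+|(W_{J^cJ}\,n^0+x\mathbf 1)_-|\le Cc_1\sqrt k .\tag{15}$$
In particular $|x|\le x_0$ for a constant $x_0$. We may round $x$ to a multiple of $1/S$.

By (3), $\Sigma$ is an infimum of continuous functions $\Sigma_{r,y}$. By compactness, there are $\eta,c_2>0$ and finitely many pairs $(r,y)$ such that
$$\min_{(r,y)}\Sigma_{r,y}\le-c_2\quad\text{on }[\phi_0,\phi_{\rm May}+\eta]\times[-x_0,x_0]\times[0,1].\tag{16}$$

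We choose a small $\rho>0$, then a much smaller $s>0$, and finally $c_1\le s^2$. Put $\omega=2s/\rho$. Below, $\iota$ denotes a quantity that these choices make arbitrarily small for large $S$.

Let $\mathcal N\subset\mathbb R^J$ be the $\omega\sqrt k$-neighborhood of $\{n\ge0,\ |n|^2=k\}$. Define
$$\mathcal Z(J,x)=\int_{\mathcal N}\frac{e^{-|Xn+x\mathbf 1|^2/2s^2}}{(2\pi s^2)^{k/2}}\ \mathbf 1\big\{|(W_{J^cJ}\,n+x\mathbf 1)_-|\le C\omega\sqrt k\big\}\,dn .$$

*An approximate solution makes $\mathcal Z$ large.* Assume (15), and restrict the integral to $n=n^0+v$ with $|v|\le\omega\sqrt k$. The indicator equals one there. This ball has probability at least $3/4$ under the centered Gaussian law of covariance $s^2(X^TX+\rho^2)^{-1}$. Pairing $v$ with $-v$ removes the cross term in the exponent, and gives
$$\mathcal Z\ge\tfrac34\,\det(X^TX+\rho^2)^{-1/2}\,e^{-Cs^2k}.$$

The matrix $W_{JJ}$ converges in $*$-moments to an elliptic element, whose Brown measure is uniform on the ellipse with semi-axes $1\pm\gamma$ [18]. Equivalently, the limit of $(2k)^{-1}\mathbb E\log\det(X^TX+\rho^2)$ decreases to $V(z)$ as $\rho\downarrow0$. By Dini's theorem, the convergence is uniform for bounded $z$.

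This log-determinant is $O(1/\rho)$-Lipschitz in $a$. Deviations of order $S$ have probability $e^{-c_\rho S^2}$, which allows a union bound over $J$. Hence, w.h.p., (15) implies
$$e^{kV(z)}\,\mathcal Z(J,x)\ge e^{-\iota S}.\tag{17}$$

*The mean of $\mathcal Z$ is small.* We use the following bound for a standard Gaussian vector $\xi\in\mathbb R^j$, with $j\le S$ and $y$ bounded:
$$\mathbb P\big(|(\xi+y\mathbf 1)_-|\le C\omega\sqrt S\big)\le e^{C^2\omega S}\big(\mathbb E\,e^{-(\xi_1+y)_-^2/\omega}\big)^j\le\Phi(y)^je^{\iota S}.\tag{18}$$

Fix $n\in\mathcal N$. Let $m\in[0,1]$ be the mean of the coordinates of a nearest point of $\{n\ge0,\ |n|^2=k\}$. The vector $W_{JJ}n$ is centered Gaussian with covariance $(|n|^2\mathrm{Id}+\gamma nn^T)/k$. The entries of $W_{J^cJ}\,n$ are independent of it and of each other, with variance $|n|^2/k$. By (18), the expected integrand is at most
$$(2\pi)^{-k/2}\,\Phi(x)^{S-k}\exp\Big(-\frac k2\Big[x^2(1-m^2)+\frac{(xm+z)^2}{1+\gamma}\Big]+\iota S\Big).$$

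Partition $\mathcal N$ according to the pair $(r,y)$ that attains the minimum in (16). On the corresponding part,
$$(2\pi)^{-k/2}\le\frac{e^{-|n/r+y\mathbf 1|^2/2}}{(2\pi r^2)^{k/2}}\ \exp\Big(k\Big[\log r+\frac1{2r^2}+\frac{ym}r+\frac{y^2}2\Big]+\iota S\Big).$$
By (18), the Gaussian density on the right has mass at most $\Phi(-y)^ke^{\iota S}$ on $\mathcal N$. Using $\binom Sk\le e^{SH(\phi)}$ and (16), we conclude that
$$\sum_{J,x}e^{kV(z)}\,\mathbb E\,\mathcal Z(J,x)\le e^{-(c_2-\iota)S}.$$
By Markov's inequality, w.h.p. (17) holds for no pair $(J,x)$. ∎

### D.2 Proof of Theorem 3(a) and (b)

For (a), apply (13) to the residents. By (2), $\|P_{J^c}F(N)_+\|\ge c-4\sqrt\delta$.

For (b), let $J_t=\{i:N_i(t)\ge\delta\}$. Integrating (1) gives
$$F_i(N^{[0,t]})=\frac{\log N_i(t)-\log N_i(0)-\varepsilon B_i(t)}t .$$
If $\bar q<\infty$, then $\max_iN_i(t)\le t$ outside a set of times of density zero. Along the remaining times, $F(N^{[0,t]})_+$ and $P_{J_t}F(N^{[0,t]})$ tend to zero almost surely.

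Whenever Theorem 1(b) also holds, with $\delta\le\eta$, inequality (13) applies to $J_t$. It gives $\|P_{J_t^c}N^{[0,t]}\|\ge c/2$ for large $t$. Replacing $c$ by $c/2$ proves both statements. ∎

### D.3 The explicit region

Assume (5). Then $\phi_{\rm May}<1/2$. For $\phi\le\phi_{\rm May}$, write $z=1/t+\gamma t$ with $t\in(0,1]$. The Cauchy transform of the elliptic law at $z$ equals $t$, so
$$V(z)=\gamma t^2/2-\log t .$$
Define $x_\phi>0$ by $\Phi(-x_\phi)=\phi$. For real $u$, let $r(u)>0$ solve $r-1/r=u$.

Choosing $y=x$ and $r=r(xm)$ in (3) gives
$$\Sigma(\phi,x,m)\le-\mathcal K(x)+\phi\,\mathcal B(xm),\qquad \mathcal B(u)=\log\frac rt+\frac{r^2+\gamma t^2}2-\frac{(u+z)^2}{2(1+\gamma)} .$$
Here $\mathcal K(x)\ge0$ is the relative entropy of $\mathrm{Bernoulli}(\phi)$ with respect to $\mathrm{Bernoulli}(\Phi(-x))$. It vanishes only at $x=x_\phi$. Direct computation shows that $\mathcal B=0$ when $r=t$, and that
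$$\mathcal B'(u)=\frac{(r-t)(\gamma rt-1)}{(1+\gamma)\,rt},\qquad \mathcal B''(u)=\frac{r^2}{1+r^2}-\frac1{1+\gamma}\le\frac12 .\tag{19}$$

The Gaussian hazard rate $\psi(x)=-\frac d{dx}\log\Phi(-x)$ satisfies $\psi(x)\ge x$ and is convex [19]. Since $\psi'(0)=2/\pi$ and $\Phi$ is log-concave, $\mathcal K''\ge2\phi/\pi$ on $[0,\infty)$.

We claim that
$$\gamma\,t\,r(x_\phi)<1 .\tag{20}$$
This is trivial for $\gamma=0$. For $\gamma>0$ it is equivalent to $\sigma^2f(t)<1$, where
$$f(t)=(1/t+\gamma t)^2\,\Phi\big(\gamma t-1/(\gamma t)\big).$$
Condition (5) says that $\sigma^2f(1)<1$. With $v=\gamma t$, we have $\gamma t^2\ge v^2$, and so
$$\frac{tf'(t)}{f(t)}=-2\,\frac{1-\gamma t^2}{1+\gamma t^2}+\Big(v+\frac1v\Big)\psi\Big(\frac1v-v\Big)\ge(1-v^2)\Big(\frac{1+v^2}{v^2}-2\Big)\ge0 .$$
Thus $f$ is increasing, and (20) follows.

Suppose first that $xm\le x_\phi$. By (19) and (20), $\mathcal B(xm)\le0$, with equality only if $xm=t-1/t\le0$. Hence $\Sigma<0$, except possibly at $x=x_\phi$ and $m=0$. But $h(0)=-\infty$, as one sees by taking $r=1$ and $y\to\infty$ in (3).

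Suppose now that $xm>x_\phi$, so that $x\ge xm>x_\phi$. By (19) and (20), $\mathcal B(x_\phi)<0$ and $\mathcal B'(x_\phi)<0$. Therefore
$$\Sigma\le\phi\,\mathcal B(x_\phi)+\phi\Big(\frac14-\frac1\pi\Big)(x-x_\phi)^2<0 .$$
Thus $(\sigma,\gamma)\in\mathcal F$, which completes the proof of Theorem 3. ∎
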